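# Finding the Right Order: Monotone Optimal Unbiased Estimators from Independent Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data collected in several instances, such as time periods or locations, is often retained only as one sample per instance. For queries that span instances, Cohen and Kaplan sought estimators that are unbiased, nonnegative, monotone in the available information, and Pareto optimal in variance. Their method starts from a guessed order on the data domain and can fail. A general construction was later found for coordinated samples, while independent samples were treated one query at a time.

We show that the order can be computed. Over a finite domain, under any sampling scheme that reveals each data vector with positive probability, every nonnegative query has *exactly one* estimator with all four properties, and a greedy algorithm finds it. This covers PPS (probability proportional to size) samples of integer data with known seeds, for any number of instances.

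For two independent PPS samples with known seeds, we extend the construction to real values and to every continuous nonnegative query that vanishes at zero. For each such query, its worst-case polynomial tail bounds are within a constant factor of the best attainable by any unbiased estimator. This guarantee fails for three instances.

Finally, we disprove all three parts of the Cohen–Kaplan conjecture on their estimator of the maximum over weighted samples of real values. With three or more instances it is not monotone and has infinite variance on some data. With 32 or more it can be negative.

## 1. INTRODUCTION

Request logs, traffic summaries and sensor readings assign values to a common set of keys in each of several *instances*. When the instances are sampled separately, we see only part of the vector $\mathbf v=(v_1,\dots,v_r)$ of values of a key. Distinct counts, dominance norms and distances are sums over keys of a nonnegative function $f(\mathbf v)$, and the basic problem is to estimate $f(\mathbf v)$ from this partial view.

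Cohen and Kaplan [6] set out what such an estimator should satisfy. It should be unbiased, so that errors cancel in sums, and nonnegative. It should be monotone, meaning that learning more about the data never lowers the estimate. It should also be Pareto optimal in variance, which the Horvitz–Thompson estimator [10] generally is not.

Their method fixes an order on the data vectors and minimizes the variance for each vector in turn. Nonnegativity and monotonicity depend on the order and are checked afterwards. They did this for the maximum of two independently sampled weighted instances. They conjectured that their order yields a monotone, nonnegative estimator with finite variances for any number of instances [6, Section 5.2].

For *coordinated* samples, which share one random seed, a general theory followed [7, 4, 5]. In particular, Cohen [4] gave a formula for the L\* estimator and characterized it as the unique monotone Pareto optimal one. This theory rests on the fact that the possible views of a data vector form a chain.

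With *independent* samples the views are only partially ordered, and estimates on incomparable views compete for the same expectation. The monotone optimal estimators that we are aware of for this setting were derived for particular functions: the maximum and OR [6], and powers of the difference of two values [3]. In [3] the choice of order is explicitly described as a guess. It was not known whether a suitable order always exists.

**Contribution:** Our main result (Theorem 3.1) settles the question for finite domains. Suppose that each data vector has a positive probability of being revealed by its sample. This is necessary if all nonnegative functions are to have unbiased nonnegative estimators. We show that every $f\ge0$ then has exactly one estimator that is unbiased, nonnegative, monotone and Pareto optimal. Nothing else is assumed about $f$, the number of instances, or the dependence between their samples. For PPS sampling with known seeds, the result extends to unbounded integer values.

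The construction is easiest to see on the OR of two bits, each observed independently with probability $p$. Outcomes consistent with $(0,0)$ must get the estimate $0$. We now ask what constant estimate each other vector would need on its remaining outcomes. The vector $(1,0)$ needs $1/p$, and $(1,1)$ needs only $1/(2p-p^2)$. We serve the vector that needs the least, update the needs of the others, and repeat. This is the progressive filling procedure for max-min fair bandwidth allocation [2]. We show that, for unbiased estimators, monotonicity and Pareto optimality together are *equivalent* to the bottleneck condition of max-min fairness.

For two independent PPS samples with known seeds we go further. For every continuous $f\ge0$ with $f(0,0)=0$, the bottleneck condition determines a unique unbiased estimator over real values, obtained by a convergent iteration (Theorem 4.1). We also determine, up to a constant depending only on $s>1$, the best worst-case tail bound $(C/t)^s$ that any unbiased estimator of $f$ can have. Our estimator attains it for all $s$ at once (Theorem 4.2). With three instances, in contrast, monotonicity and Pareto optimality together can force an unbounded loss (Lemma 4.3). Our Pareto optimality claims concern discrete domains only.

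Lastly, we show that guessing fails even for the maximum. The conjecture of [6, Section 5.2] is false for monotonicity and for finite variance when $r\ge3$, and for nonnegativity when $r\ge32$ (Theorem 5.1).

**Overview:** Section 2 gives the model, and Section 3 proves existence and uniqueness. Section 4 treats two instances with real values. Section 5 disproves the conjecture, with one computation deferred to Appendix A. Section 6 passes from single keys to sum aggregates.

## 2. SAMPLING AND ESTIMATORS

The data is a vector $\mathbf v$ in a domain $\mathbf V$. A sampling scheme produces a random outcome $S$, and $V^*(S)\subset\mathbf V$ is the set of data vectors consistent with it.

In *PPS sampling with known seeds*, entry $i$ has a threshold $\tau_i>0$ and a seed $u_i$ uniform on $(0,1]$. It is sampled when $v_i\ge u_i\tau_i$. The outcome consists of all seeds and the sampled values. Thus $V^*(S)$ fixes the sampled entries and restricts each other entry to be below $u_i\tau_i$. The seeds may be independent or shared.

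A scheme is *finite* if it has finitely many data vectors and outcomes. In that case $V^*(S)=\{\mathbf v:\Pr[S\mid\mathbf v]>0\}$, and we discard outcomes that never occur. An outcome *reveals* $\mathbf v$ if $V^*(S)=\{\mathbf v\}$. Let $\pi(\mathbf v)$ be the probability of such an outcome on data $\mathbf v$. The scheme is *revealing* if $\pi(\mathbf v)>0$ for all $\mathbf v$.

### 2.1 Estimators

An estimator is a real function $g$ of the outcome. We use the following properties from [6].

*unbiased:* $\mathsf E[g\mid\mathbf v]=f(\mathbf v)$ for all $\mathbf v$.

*monotone:* $g\ge0$, and $V^*(S)\subset V^*(S')$ implies $g(S)\ge g(S')$. Note that this includes nonnegativity.

*Pareto optimal:* no unbiased nonnegative estimator has at most the variance of $g$ on all data and smaller variance on some data.

Sampling with known seeds over a finite domain can be treated as a finite scheme by identifying $S$ with $V^*(S)$. Indeed, each seed vector partitions $\mathbf V$ into sets of the form $V^*(S)$. Given $V^*(S)=C$, the seeds therefore have the same conditional distribution for all $\mathbf v\in C$. Averaging an estimator over this distribution preserves unbiasedness and nonnegativity and does not increase variance. A monotone estimator already depends only on $V^*(S)$.

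### 2.2 Tight estimators

We call $g$ *tight* if there is a function $h:\mathbf V\to[0,\infty]$ such that

$$g(S)=\inf_{\mathbf v\in V^*(S)}h(\mathbf v)\qquad\text{for all outcomes }S. \tag{1}$$

A tight estimator is monotone, and it equals $h(\mathbf v)$ on outcomes that reveal $\mathbf v$.

In a finite scheme the infimum is attained. Each outcome $S$ then has a *bottleneck*: a consistent vector on which no outcome gives a larger estimate than $g(S)$. If we sort the vectors by $h$, the estimate depends only on the first vector consistent with the outcome. An unbiased tight estimator is thus an order-based estimator in the sense of [6], for the order given by its own values.

## 3. MONOTONE PARETO OPTIMAL ESTIMATORS

Algorithm 1 computes the *filling estimator* $\hat f^{(F)}$ of a function $f\ge0$ under a finite revealing scheme. For an unprocessed vector $\mathbf v$, the quantity $a(\mathbf v)$ is the expectation still to be supplied, and $b(\mathbf v)$ is the probability of its unassigned outcomes. Outcomes that reveal $\mathbf v$ remain unassigned until $\mathbf v$ is processed, so $b(\mathbf v)\ge\pi(\mathbf v)>0$.

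**Algorithm 1** $\hat f^{(F)}$

```
for all v:  a(v) ← f(v);  b(v) ← 1
while some vector is unprocessed do
    v ← an unprocessed vector minimizing a(v)/b(v)
    h(v) ← a(v)/b(v);  mark v as processed
    for each unassigned outcome S consistent with v do
        estimate(S) ← h(v)
        for each unprocessed z in V*(S) do
            a(z) ← a(z) − h(v)·Pr[S|z]
            b(z) ← b(z) − Pr[S|z]
```

Given the probabilities, a heap implementation uses $O(m\log m)$ arithmetic operations, where $m$ is the number of pairs $(\mathbf v,S)$ with $\mathbf v\in V^*(S)$.

THEOREM 3.1. *For a finite sampling scheme, the following are equivalent.*

*(a) The scheme is revealing.*

*(b) Every $f\ge0$ has an unbiased nonnegative estimator.*

*(c) Every $f\ge0$ has exactly one estimator that is unbiased, monotone and Pareto optimal.*

*When these hold, the estimator in (c) is $\hat f^{(F)}$. It is the only unbiased tight estimator. Every other unbiased estimator, nonnegative or not, has strictly larger variance on some data vector.*

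The proof uses three lemmas. In all three, the scheme is finite and revealing.

LEMMA 3.1. *The estimator $\hat f^{(F)}$ is unbiased and tight.*

PROOF. When $\mathbf v$ is processed, all its remaining outcomes receive the value that makes its expectation $f(\mathbf v)$. Assigned values never change, so the estimator is unbiased.

Suppose a step assigns the value $t$. Let $\mathbf z$ be a vector that remains unprocessed, with ratio $\kappa=a(\mathbf z)/b(\mathbf z)\ge t$ before the step. If the newly assigned outcomes have probability $c$ on $\mathbf z$, its ratio becomes

$$\frac{\kappa\, b(\mathbf z)-tc}{b(\mathbf z)-c}\ge\kappa .$$

The ratios start at $f\ge0$, so the values $h(\mathbf v)$ are nonnegative and are produced in nondecreasing order. Each outcome receives the value of its first processed consistent vector. This is (1). □

LEMMA 3.2. *Let $g$ be unbiased and tight, and let $g'\ne g$ be unbiased. Then $\mathrm{VAR}[g'\mid\mathbf v]>\mathrm{VAR}[g\mid\mathbf v]$ for some $\mathbf v$, and $g'$ is not tight.*

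PROOF. Let $\mathcal D$ be the set of outcomes on which $\delta=g'-g$ is nonzero. Choose $S_0\in\mathcal D$ with the smallest value $t=g(S_0)$, and let $\mathbf v$ be a bottleneck of $S_0$. All outcomes consistent with $\mathbf v$ have $g\le t$, so those in $\mathcal D$ have $g=t$. Hence $\mathsf E[g\delta\mid\mathbf v]=t\,\mathsf E[\delta\mid\mathbf v]=0$, and

$$\mathrm{VAR}[g'\mid\mathbf v]=\mathrm{VAR}[g\mid\mathbf v]+\mathsf E[\delta^2\mid\mathbf v]>\mathrm{VAR}[g\mid\mathbf v].$$

Now suppose that $g'$ is also tight. Choose instead $S_0\in\mathcal D$ minimizing $\min\{g,g'\}$. By symmetry we may assume $t=g(S_0)<g'(S_0)$. Let $\mathbf v$ be a bottleneck of $S_0$ for $g$. On each outcome consistent with $\mathbf v$, either $g'=g$ or $g'\ge t\ge g$. Since $g'>g$ at $S_0$, the two expectations on $\mathbf v$ differ, a contradiction. □

LEMMA 3.3. *An unbiased, monotone, Pareto optimal estimator is tight.*

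PROOF. By monotonicity, the estimator $g$ has a single value $h(\mathbf v)$ on the outcomes that reveal $\mathbf v$, and $g(S)\le h(\mathbf v)$ whenever $\mathbf v\in V^*(S)$. Suppose that (1) fails at $S_0$. Then $h(\mathbf v)>g(S_0)\ge0$ for every $\mathbf v\in V^*(S_0)$. In particular, $S_0$ reveals no vector.

Increase $g(S_0)$ by $\epsilon>0$. For each $\mathbf v\in V^*(S_0)$, decrease $g$ by $\epsilon\Pr[S_0\mid\mathbf v]/\pi(\mathbf v)$ on the outcomes that reveal $\mathbf v$. The new estimator is unbiased, and it is nonnegative for small $\epsilon$. Its second moment on $\mathbf v\in V^*(S_0)$ changes by

$$2\epsilon\Pr[S_0\mid\mathbf v]\,\big(g(S_0)-h(\mathbf v)\big)+O(\epsilon^2),$$

which is negative for small $\epsilon$. Other vectors are unaffected. This contradicts Pareto optimality. □

PROOF OF THEOREM 3.1. Assume (a). By Lemmas 3.1 and 3.2, $\hat f^{(F)}$ is the only unbiased tight estimator and has the stated variance property. It is therefore monotone and Pareto optimal. Lemma 3.3 shows that no other unbiased estimator is both. This proves (c), and (c) implies (b).

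Assume (b), and let $f$ be the indicator of a vector $\mathbf v$. Some outcome consistent with $\mathbf v$ has a positive estimate. That outcome cannot be consistent with a vector on which $f$ vanishes, so it reveals $\mathbf v$. This proves (a). □

COROLLARY 3.1. *Consider PPS sampling with known seeds, independent or shared, on $\mathbf V=\{0,1,2,\dots\}^r$. For every $r$ and every $f\ge0$, exactly one estimator is unbiased, monotone and Pareto optimal. It has finite variance on all data.*

PROOF. Entries with $v_i\ge\tau_i$ are always sampled. Group the vectors according to the positions and values of these entries. Each group is finite, and no outcome is consistent with vectors from two groups. Each of the three properties therefore holds if and only if it holds in every group. The data is revealed whenever $u_i\tau_i\le1$ for all $i$, which has positive probability. Apply Theorem 3.1 to each group. □

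COROLLARY 3.2. *In a finite revealing scheme, $\hat f^{(F)}$ is invariant under every symmetry of the scheme that preserves $f$. Moreover,*

$$\hat f^{(F)}(S)\ge\min_{\mathbf z\in V^*(S)}f(\mathbf z),\qquad \mathrm{VAR}[\hat f^{(F)}\mid\mathbf v]\le f(\mathbf v)^2\Big(\frac1{\pi(\mathbf v)}-1\Big).$$

PROOF. Invariance follows from uniqueness. On data $\mathbf v$, the estimate lies in $[0,h(\mathbf v)]$ and equals $h(\mathbf v)$ with probability at least $\pi(\mathbf v)$. Thus $f(\mathbf v)\le h(\mathbf v)\le f(\mathbf v)/\pi(\mathbf v)$, and the second moment is at most $h(\mathbf v)f(\mathbf v)$. □

So the estimate never falls below the lower bound certified by the sample. Its variance never exceeds that of inverse-probability weighting on the revealing outcomes. With a shared seed, uniqueness identifies $\hat f^{(F)}$ with the L\* estimator [4] on a finite domain.

## 4. TWO INSTANCES: WEIGHTED, KNOWN SEEDS

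We now consider two independent PPS samples with known seeds. We measure each entry in units of its threshold, so that $\tau_1=\tau_2=1$ and a value $x$ is sampled with probability $\bar x=\min\{x,1\}$.

Throughout Sections 4.2 and 4.3, the domain is $\mathbf V=V_1\times V_2$, where each $V_i\subset[0,\infty)$ is closed and contains $0$. The function $f\ge0$ is continuous, and $f(0,0)=0$. The last condition says that a key absent from both instances contributes nothing to the query.

Over a continuum there is no next vector for Algorithm 1 to process. We instead solve (1) directly, one coordinate at a time.

### 4.1 One instance

Let $Y\subset[0,\infty)$ contain $0$, and let $\psi:Y\to[0,\infty)$. For $b\in(0,1]$, define

$$m(b)=\inf\{\psi(y):y\in Y,\ y<b\},\qquad \ell_\psi(b)=\frac{m(b)}b-\int_b^1\frac{m(t)}{t^2}\,dt. \tag{2}$$

The second expression is the L\* formula of [4]. Define also

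$$T\psi(0)=\psi(0),\qquad T\psi(y)=\bar y\int_{\bar y}^1\frac{m(t)}{t^2}\,dt\quad(y>0).$$

We have $m(t)\le\min\{\psi(0),\psi(y)\}$ for $t>y$, and $\bar y\int_{\bar y}^1t^{-2}dt=1-\bar y$. It follows that

$$0\le T\psi(y)\le\min\{\psi(0),\psi(y)\},\qquad |T\psi(y)-T\psi'(y)|\le(1-\bar y)\sup|\psi-\psi'| \tag{3}$$

for any two nonnegative functions $\psi,\psi'$.

LEMMA 4.1. *Consider estimating $\psi(y)$ from a single PPS-sampled entry $y\in Y$.*

*(a) An unbiased tight estimator equals $\ell_\psi(b)$ when the entry is unsampled and the seed is $b$. On data $y$, these outcomes contribute $T\psi(y)$ to its expectation.*

*(b) Suppose $\psi$ is continuous at $0$. The estimator that equals $\ell_\psi(b)$ on these outcomes, and $h(y)=(\psi(y)-T\psi(y))/\bar y$ when $y$ is sampled, is unbiased and tight.*

PROOF. (a) Let $\ell(b)=\inf_{y<b}h(y)$ be the estimate on the unsampled outcome, and put $k(b)=b\,\ell(b)+\int_b^1\ell$. On data $y<b$, a seed $u>b$ gives the estimate $\ell(u)$, and a seed $u\le b$ gives an estimate in $[\ell(b),h(y)]$. Hence

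$$k(b)\le\psi(y)\le k(b)+b\,(h(y)-\ell(b)).$$

Taking the infimum over $y<b$ gives $k=m$. The function $b^{-1}\int_b^1\ell$ is locally absolutely continuous, vanishes at $1$, and has derivative $-m(b)/b^2$ almost everywhere. So $\int_b^1\ell=b\int_b^1m(t)t^{-2}dt$. Together with $k=m$, this gives $\ell=\ell_\psi$ and the stated contribution for $y>0$. For $y=0$, the contribution is $\psi(0)$ by unbiasedness.

(b) The function $b\int_b^1m(t)t^{-2}dt$ has derivative $-\ell_\psi(b)$ almost everywhere, and it tends to $m(0^+)=\psi(0)$ as $b\to0$. Thus $\int_{\bar y}^1\ell_\psi=T\psi(y)$ for all $y$, which gives unbiasedness.

For tightness, let $J(c,a)=c+\int_a^1(c-m(t))^+\,t^{-2}dt$. This function is continuous and nondecreasing in $c$, and nonincreasing in $a>0$. Since $m$ is nonincreasing,

$$\ell_\psi(b)=J(m(b),a)\quad(0<a\le b),\qquad h(y)=J(\psi(y),\bar y)\quad(y>0).$$

So $\ell_\psi$ and $h$ are nonnegative, $\ell_\psi$ is nonincreasing, and $h(y)\ge\ell_\psi(b)$ for $0<y<b$. Set $h(0)=\sup\ell_\psi$.

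It remains to show that $\inf_{y<b}h(y)\le\ell_\psi(b)$. Take $y_n<b$ with $\psi(y_n)\to m(b)$. If $y_n\to0$ along a subsequence, then $m$ and $\ell_\psi$ are constant on $(0,b]$, and $h(0)=\ell_\psi(b)$. Otherwise $y_n\ge a>0$ for large $n$, and $h(y_n)\le J(\psi(y_n),a)\to\ell_\psi(b)$. □

### 4.2 Alternating between the instances

For a function on $\mathbf V$, let $T_i$ apply $T$ in coordinate $i$ with the other coordinate fixed.

THEOREM 4.1. *For two independent PPS samples with known seeds, every continuous $f\ge0$ on $V_1\times V_2$ with $f(0,0)=0$ has exactly one unbiased tight estimator. It is determined by the unique solution with $0\le A,B\le f$ of*

$$A=T_2(f-B),\qquad B=T_1(f-A). \tag{4}$$

*Alternating these two updates, starting from $A=0$, converges to the solution uniformly on bounded sets.*

PROOF. For $R\ge1$, an outcome of a vector in $[0,R]^2$ is consistent only with vectors in $[0,R]^2$. It therefore suffices to treat compact $V_1,V_2$.

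*Tightness implies (4).* Let $g$ be unbiased and tight. Since $f(0,0)=0$, it vanishes on almost all outcomes with no sampled entry. By monotonicity it vanishes on all of them.

Write $g_1(x,b)$ for the estimate when only the first entry is sampled, with value $x$, and $u_2=b$. Define $g_2(a,y)$ symmetrically. When both entries are sampled, the estimate is $h(x,y)$. Let

$$A(x,y)=\bar x\int_{\bar y}^1g_1(x,b)\,db,\qquad B(x,y)=\bar y\int_{\bar x}^1g_2(a,y)\,da, \tag{5}$$

with $A(0,\cdot)=B(\cdot,0)=0$. Unbiasedness reads

$$f(x,y)=A(x,y)+B(x,y)+\bar x\bar y\,h(x,y), \tag{6}$$

where the last term is absent when $xy=0$. In particular, $0\le A,B\le f$.

Fix $x>0$. On the outcomes in which the first entry is sampled with value $x$, the estimator $\bar xg$ is an unbiased tight one-instance estimator of $(f-B)(x,\cdot)$. Lemma 4.1(a) gives $A=T_2(f-B)$ on this row, and shows that $B$ determines $g_1$. On the row $x=0$, both $A$ and $f-B$ vanish. The second equation in (4) is symmetric, and (6) determines $h(x,y)$ for $x,y>0$.

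*The system has a unique solution.* Let $\Psi A=T_2(f-T_1(f-A))$. By (3), $\Psi$ maps $\mathcal A=\{A:0\le A\le f\}$ into itself, and

$$|\Psi A-\Psi A'|(x,y)\le\min\big\{f(x,y),\ (1-\bar x)(1-\bar y)\sup|A-A'|\big\}.$$

For $\delta\in(0,1)$, let $\epsilon(\delta)$ be the maximum of $f$ on $\mathbf V\cap[0,\delta]^2$. By induction, the diameter of $\Psi^n\mathcal A$ in the supremum norm is at most

$$\max\{\epsilon(\delta),\ (1-\delta)^n\max f\}.$$

Since $\epsilon(\delta)\to0$ as $\delta\to0$, the diameters of these nested sets tend to zero. The map $\Psi$ is nonexpansive, so $\Psi^n0$ converges uniformly to its unique fixed point $A$. Put $B=T_1(f-A)$.

Each $T_i$ preserves continuity. Indeed, its output is continuous in coordinate $i$, and by (3) it is equicontinuous in the other coordinate. Hence $A$ and $B$ are continuous.

*The solution gives an estimator.* Apply Lemma 4.1(b) to $(f-B)(x,\cdot)/\bar x$ for each $x>0$, and to $(f-A)(\cdot,y)/\bar y$ for each $y>0$. This defines $g_1$ and $g_2$, and they satisfy (5). By (4), the row and the column through a positive vector $(x,y)$ assign it the same value $h=(f-A-B)/(\bar x\bar y)$.

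Set $h(0,0)=0$, and use the estimate $0$ when nothing is sampled. The resulting estimator is tight, and (6) holds for $x,y>0$. By (3), $A(0,y)\le f(0,0)=0$, so $B(0,y)=(f-A)(0,y)=f(0,y)$. The other axis is symmetric. Thus (6) holds everywhere. □

We again denote this estimator by $\hat f^{(F)}$. When $V_1$ and $V_2$ are finite, it is the Pareto optimal estimator of Theorem 3.1. The two-instance L estimators derived by hand for the maximum [6] and for $|x-y|^p$ [3] are tight, so they are special cases.

### 4.3 Accuracy

Pareto optimality alone says little about the size of the error. For $1<s<\infty$, define

$$\|g\|_{(s)}=\sup_{\mathbf v}\ \sup_{t>0}\ t\,\Pr[\,|g|>t\mid\mathbf v\,]^{1/s}.$$

This is the least $C$ such that $\Pr[\,|g|>t\,]\le(C/t)^s$ on all data. For $s=2$, it is the kind of bound that a second moment provides through Markov's inequality.

Let $\alpha=1-1/s$ and $D(x,y)=f(x,y)-f(x,0)-f(0,y)$. Let $N_s(f)\in[0,\infty]$ be the least $N$ such that, throughout $\mathbf V$,

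$$f(x,0)\le N\bar x^{\alpha},\qquad f(0,y)\le N\bar y^{\alpha},\qquad |D(x,y)|\le N(\bar x\bar y)^{\alpha}.$$

THEOREM 4.2. *Under the assumptions of Theorem 4.1, let $1<s<\infty$. Every unbiased estimator $g$, nonnegative or not, satisfies $\|g\|_{(s)}\ge\frac\alpha4N_s(f)$, whereas*

$$\|\hat f^{(F)}\|_{(s)}\le3^{1/s}\Big(1+\frac{2s}\alpha\Big)N_s(f).$$

*Hence $\|\hat f^{(F)}\|_{(s)}$ is within a factor depending only on $s$ of the best possible for $f$.*

We first bound the estimates in terms of $D$.

LEMMA 4.2. *Suppose $|D|\le\omega$ on $\mathbf V$, where $\omega$ is defined on $[0,\infty)^2$ and is nondecreasing in each variable. For $x,y>0$, the values of $\hat f^{(F)}$ satisfy*

$$\bar x\,g_1(x,b)\le f(x,0)+\int_b^1\frac{\omega(x,t)}{t^2}\,dt, \tag{7}$$

*the symmetric bound for $g_2$, and*

$$\bar x\bar y\,h(x,y)\le\omega(x,y)+\bar x\int_0^{\bar y}g_1(x,b)\,db+\bar y\int_0^{\bar x}g_2(a,y)\,da. \tag{8}$$

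PROOF. By (5), $B(x,y)\le B(0,y)=f(0,y)$. So the function $\psi=(f-B)(x,\cdot)$ has $\psi(0)=f(x,0)$ and $\psi(y)\ge f(x,0)-\omega(x,y)$. Its infima in (2) therefore satisfy

$$f(x,0)-\omega(x,t)\le m(t)\le f(x,0).$$

Substituting into $\bar xg_1=\ell_\psi$ gives (7). Next, $A(x,0)=f(x,0)$ implies $A(x,y)=f(x,0)-\bar x\int_0^{\bar y}g_1$. Substituting this and the symmetric identity into (6) gives (8). □

PROOF OF THEOREM 4.2. Let $g$ be unbiased with $C=\|g\|_{(s)}<\infty$. On any data, the integral of $|g|$ over an event of probability $p$ is at most $\int_0^pCt^{-1/s}dt=Cp^\alpha/\alpha$.

Sample the four vectors $(x,y)$, $(x,0)$, $(0,y)$ and $(0,0)$ with the same seeds, and add their estimates with signs $+,-,-,+$. The expectation of this sum is $D(x,y)$. Unless $u_1\le\bar x$ and $u_2\le\bar y$, the outcomes coincide in pairs and the sum vanishes. Hence $|D(x,y)|\le4C(\bar x\bar y)^\alpha/\alpha$. Comparing $(x,0)$ with $(0,0)$ in the same way gives $f(x,0)\le2C\bar x^\alpha/\alpha$, and likewise for $f(0,y)$. This proves the lower bound.

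For the upper bound, assume $N=N_s(f)<\infty$ and take $\omega=N(\bar x\bar y)^\alpha$. Since $\int_b^1t^{\alpha-2}dt=s(b^{-1/s}-1)$, Lemma 4.2 gives

$$g_1(x,b)\le sN(\bar xb)^{-1/s},\qquad g_2(a,y)\le sN(a\bar y)^{-1/s},\qquad h(x,y)\le K(\bar x\bar y)^{-1/s}, \tag{9}$$

where $K=(1+2s/\alpha)N\ge sN$.

If only the first entry is sampled and the estimate exceeds $t$, then $u_1\le\bar x$ and $u_2\le(K/t)^s/\bar x$. This has probability at most $(K/t)^s$, and the same holds for the second entry. Both entries are sampled with probability $\bar x\bar y$, which is at most $(K/t)^s$ when $h(x,y)>t$. So the total probability of exceeding $t$ is at most $3(K/t)^s$. □

**Variance.** The same bounds control second moments.

COROLLARY 4.1. *Under the assumptions of Theorem 4.1:*

*(a) If all positive values in $V_1\cup V_2$ are at least $\delta\in(0,1]$, then every unbiased estimator $g$ satisfies*

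$$\sup_{\mathbf v}\mathsf E[(\hat f^{(F)})^2\mid\mathbf v]\le O\big(1+\ln(1/\delta)\big)\,\sup_{\mathbf v}\mathsf E[g^2\mid\mathbf v].$$

*(b) If $|f(\mathbf v)-f(\mathbf z)|\le\|\mathbf v-\mathbf z\|_1$ for all $\mathbf v,\mathbf z$, then $\mathrm{VAR}[\hat f^{(F)}\mid\mathbf v]\le354$ for all $\mathbf v$.*

PROOF. (a) The function $g_1(x,\cdot)$ is constant on $(0,\delta]$, and likewise for $g_2$. Integrating the squares in (9) with $s=2$ bounds the second moment by $\big(81+8(1+\ln(1/\delta))\big)N_2(f)^2$. Moreover, $N_2(f)^2\le64\|g\|_{(2)}^2\le64\sup_{\mathbf v}\mathsf E[g^2\mid\mathbf v]$.

(b) Take $\omega=2\min\{x,y\}$, and first let $x,y\le1$. Hardy's inequality [9] states that the $L^2(0,1)$ norm of $b\mapsto\int_b^1\zeta(t)\,dt/t$ is at most $2\|\zeta\|_2$. For $\zeta(t)=\omega(x,t)/t$ we have $\|\zeta\|_2^2\le8x$. So (7) gives

$$x\|g_1(x,\cdot)\|_2\le x+2\sqrt{8x}\le7\sqrt x.$$

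By (8) and Cauchy–Schwarz, $xy\,h(x,y)\le16\sqrt{xy}$. The second moment is thus at most $49+49+256$.

If $x>1\ge y$, then $B$ vanishes on the row, and the estimator is that of Lemma 4.1 for $\psi=f(x,\cdot)$. Here $|m(t)-\psi(0)|\le t$ and $|\psi(y)-\psi(0)|\le y$. The estimate is then within $1+\ln(1/u_2)$ of $\psi(0)$, so its variance is at most $5$. The case $y>1\ge x$ is symmetric. If $x,y>1$, the variance is $0$. □

### 4.4 Three instances

The constant-factor guarantee of Theorem 4.2 does not extend to three instances. By uniqueness, the loss applies to every monotone Pareto optimal estimator.

LEMMA 4.3. *Consider independent PPS sampling with known seeds on $\{0,1\}^3$, with all thresholds equal to $1/p>1$. Let $f=v_1v_2+(1-v_1)v_3$. Some unbiased monotone estimator $g$ has second moment at most $p^{-2}$ on all data. In contrast, $\hat f^{(F)}$ has second moment at least $p^{-3}/4$ on $(1,1,0)$, and $\|\hat f^{(F)}\|_{(s)}\ge\frac12p^{-\alpha}\|g\|_{(s)}$.*

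PROOF. The value of entry $i$ is known exactly when $u_i\le p$. Let $g=p^{-2}$ when the outcome shows that $v_1=v_2=1$, or that $v_1=0$ and $v_3=1$. Let $g=0$ otherwise. This estimator is unbiased and monotone, has second moment at most $p^{-2}$, and has $\|g\|_{(s)}=p^{-2\alpha}$.

Now run Algorithm 1. Once the zeros of $f$ are processed, the remaining vectors are $110$, $111$, $011$ and $001$. The unassigned outcomes are the four that reveal them, together with $(1,1,?)$, $(?,1,1)$ and $(0,?,1)$. The vectors $111$ and $011$ come next, and give these three outcomes the value $t=1/(p^2(2-p))$. Hence

$$h(1,1,0)=\frac{1-p^2(1-p)t}{p^3}=\frac1{(2-p)p^3}.$$

This estimate occurs with probability $p^3$ on $(1,1,0)$, which gives both claims. □

## 5. THE MAXIMUM OVER THREE OR MORE INSTANCES

We recall the estimator $\widehat{\max}^{(L)}$ of [6, Section 5.2], for independent PPS samples of nonnegative reals with known seeds. We take all thresholds equal to $1$.

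Each outcome has a *determining vector* $\phi(S)$, which is $\mathbf 0$ if nothing is sampled. Otherwise $\phi(S)_i=v_i$ for a sampled entry. For an unsampled entry, $\phi(S)_i$ is the smaller of $u_i$ and the largest sampled value. The estimator is unbiased and has the form $h(\phi(S))$. We use only these two facts, and we do not assume that $h$ satisfies (1).

THEOREM 5.1. *In this setting, let $h$ be a Borel function such that $h(\phi(S))$ is an unbiased estimator of the maximum of $r$ entries.*

*(a) If $r\ge3$, the estimator is not monotone.*

*(b) If $r\ge3$, it has infinite variance on $(M,\dots,M,0,0)$ for every $M\in(0,1)$.*

*(c) If $r\ge32$, it is negative with positive probability on some data vector.*

We first solve the unbiasedness equations. Let

$$\rho_j(x)=\frac{(1-x)^j}{1-(1-x)^j},\qquad \theta_j(x)=\frac{\rho_j(x)}{\rho_{j-1}(x)}=1-\frac1{\sum_{i=0}^{j-1}(1-x)^i}\quad(j\ge2).$$

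Each $\theta_j$ is smooth on $[0,1]$, takes values in $[0,1]$, and has $\theta_j(0)=1-1/j$.

Fix $M\in(0,1)$. For $0<z\le M$, define the signed measure

$$\nu_z=\frac1z\,\delta_z-\mathbf 1_{(z,M)}(x)\,\frac{dx}{x^2}-\Big(\frac1M-1\Big)\delta_M .$$

It has total mass $1$ and total variation at most $2/z$. It also satisfies

$$\nu_z\big((0,t]\big)=\mathbf 1[z\le t]/t\qquad(0<t<M). \tag{10}$$

We write $M^{[k]}$ for $k$ entries equal to $M$.

LEMMA 5.1. *Let $1\le k<r$. For $\mathbf x\in(0,M]^{r-k}$ with sorted entries $v_{k+1}\ge\dots\ge v_r$, put*

$$R_{r+1}=0,\qquad R_j=(1-\theta_j(v_j))\,v_j+\theta_j(v_j)R_{j+1}, \tag{11}$$

*and let $R(\mathbf x)=R_{k+1}$. Then for all $\mathbf z\in(0,M]^{r-k}$,*

$$h(M^{[k]},\mathbf z)=M+\rho_k(M)\Big(M-\int R(\mathbf x)\prod_i d\nu_{z_i}(x_i)\Big). \tag{12}$$

PROOF. Unbiasedness on $\mathbf 0$ gives $h(\mathbf 0)=0$. For $\mathbf v\in(0,1)^r$, let $H(\mathbf v)$ be the expectation of $h$ at the vector with entries $\min\{\max(\mathbf v),\max\{v_i,u_i\}\}$. This is the expected estimate given that a maximum entry is sampled, whichever one it is.

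Label the coordinates so that $v_1\ge\dots\ge v_r$. Let $R'_j$ be the expected estimate given that entries $1,\dots,j-1$ are unsampled. On this event, those entries of $\phi(S)$ equal the largest sampled value. So $R'_j$ does not depend on $v_1,\dots,v_{j-1}$, and $R'_{r+1}=0$.

Let $\mathbf v^{(j)}$ be $\mathbf v$ with its first $j$ entries replaced by $v_j$. Put $H_j=H(\mathbf v^{(j)})$ and $q=1-v_j$. Conditioning on whether entry $j$ is sampled, and using unbiasedness on $\mathbf v^{(j)}$, we get

$$R'_j=v_jH_j+qR'_{j+1},\qquad v_j=(1-q^j)H_j+q^jR'_{j+1}.$$

The second equation gives $H_j=v_j+\rho_j(v_j)(v_j-R'_{j+1})$. Substituting into the first shows that $R'_j$ satisfies (11). Hence

$$H(M^{[k]},\mathbf x)=M+\rho_k(M)\big(M-R(\mathbf x)\big).$$

It remains to recover $h$ from $H$. Let $K_x$ be the law of $\min\{M,\max\{x,u\}\}$ for a uniform seed $u$. Then $H(M^{[k]},\mathbf x)$ is the integral of $h(M^{[k]},\cdot)$ against $\bigotimes_iK_{x_i}$. For $t<M$ we have $K_x((0,t])=t\,\mathbf 1[x\le t]$, so (10) gives $\int K_x\,d\nu_z(x)=\delta_z$. Integrating $H$ against $\bigotimes_i\nu_{z_i}$ yields (12).

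To justify Fubini's theorem, note that $K_z$ has density $1$ on $(z,M)$ and positive atoms at $z$ and $M$. So $\int K_x\,d|\nu_z|(x)$ is at most a constant multiple of $K_z$. Also, $h(M^{[k]},\cdot)$ is integrable against $\bigotimes_iK_{z_i}$, because the estimator is integrable on $(M^{[k]},\mathbf z)$. □

PROOF OF THEOREM 5.1. Let $\gamma(y)=(1-\theta_r(y))\,y$, so that $\gamma'(0)=1/r$. By (10),

$$\int\gamma\,d\nu_y=\gamma(M)-\int_y^M\frac{\gamma'(t)}t\,dt\ \longrightarrow\ -\infty\qquad(y\to0). \tag{13}$$

(a) By (12) with $k=r-1$ and by (13), we can fix $y\in(0,\frac12)$ with $h(\frac12,\dots,\frac12,y)>2$. Now consider the data $\mathbf v=(M^{[r-2]},\frac12,y)$ as $M\to1$. The integral in (12) stays bounded and $\rho_{r-2}(M)\to0$, so $h(\mathbf v)\to1$. Fix $M\in(\frac12,1)$ with $h(\mathbf v)<2$.

When only the last two entries of $\mathbf v$ are sampled, the determining vector is $(\frac12,\dots,\frac12,y)$ and the estimate exceeds $2$. When all entries are sampled, the estimate is below $2$. Both events have positive probability, and the second outcome is the more informative one.

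(b) Take $k=r-2$. The function $R(x,y)$ is symmetric. For $x\ge y$ it equals the smooth function

$$Q(x,y)=(1-\theta_{r-1}(x))\,x+\theta_{r-1}(x)\gamma(y).$$

The jump of its first derivatives across the diagonal is $d(t)=(\partial_1Q-\partial_2Q)(t,t)$, and

$$d(0)=\frac1{r-1}-\frac{r-2}{r(r-1)}=\frac2{r(r-1)}.$$

Integrating from the corner $(M,M)$ gives

$$R(x,y)=R(M,M)-\int_x^M\!\partial_1R(t,M)\,dt-\int_y^M\!\partial_2R(M,t)\,dt+\int_x^M\!\!\int_y^M\!\partial_1\partial_2R-\int_{\max\{x,y\}}^M\!d(t)\,dt,$$

where the mixed derivative is taken off the diagonal. All integrands are bounded. By (10), integration against $\nu_x\otimes\nu_y$ replaces each factor $\mathbf 1[x\le t]$ by $\mathbf 1[x\le t]/t$, and likewise for $y$. The last integrand thus becomes $d(t)/t^2$. Since $d(t)=d(0)+O(t)$, equation (12) gives

$$h(M^{[r-2]},x,y)=\frac{\rho_{r-2}(M)\,d(0)}{\max\{x,y\}}+O\Big(\big(1+\ln\tfrac1x\big)\big(1+\ln\tfrac1y\big)\Big).$$

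The error term is square integrable on $(0,M)^2$, and the main term is not. On the data $(M^{[r-2]},0,0)$, the estimate is $h(M^{[r-2]},u_{r-1},u_r)$ whenever $u_1,u_{r-1},u_r<M$. Its second moment is therefore infinite.

(c) Let $n=30$ and $k=r-n-1\ge1$. Consider the vectors $(M^{[k]},b^{[n]},y)$ with $0<y\le b<M$. For $\mathbf x\in[b,M]^n$ with sorted entries $x_{(1)}\ge\dots\ge x_{(n)}$, define

$$G(\mathbf x)=\rho_k(M)\prod_{j=1}^n\theta_{k+j}(x_{(j)}),\qquad \Gamma=\int G\,d\nu_b^{\otimes n}. \tag{14}$$

By (11), for $y\le b$ the quantity $\rho_k(M)R(\mathbf x,y)$ equals $G(\mathbf x)\gamma(y)$ plus a function of $\mathbf x$ alone. The measure $\nu_y-\nu_b$ has mass zero and is supported on $[y,b]$. So (12) and (13) give

$$h(M^{[k]},b^{[n]},y)=h(M^{[k]},b^{[n]},b)+\Gamma\int_y^b\frac{\gamma'(t)}t\,dt .$$

Appendix A shows that $\Gamma<0$ for suitable $0<b<M<1$. The integral tends to $+\infty$ as $y\to0$, so $h(M^{[k]},b^{[n]},y)<0$ for some $y>0$. On this data vector, all entries are sampled with positive probability, and the estimate is then negative. □

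## 6. ESTIMATING SUM AGGREGATES

A sum aggregate is usually estimated by adding per-key estimates. One might hope for a uniform improvement from an estimator that looks at the samples of all keys together. For the filling estimator there is none.

THEOREM 6.1. *Suppose that finitely many keys are sampled independently of each other, each under a finite revealing scheme. Let $f_j\ge0$ be the function applied to key $j$. Among all functions of the entire sample, $\sum_j\hat f_j^{(F)}(S_j)$ is the unique unbiased, monotone, Pareto optimal estimator of $\sum_jf_j(\mathbf v(j))$.*

PROOF. The joint scheme is finite and revealing, and its consistent sets are the products $\prod_jV^*(S_j)$. The sum of the estimates is unbiased. It also equals the minimum of $\sum_jh_j(\mathbf v(j))$ over this product, so it is tight. Apply Theorem 3.1. □

Under weighted sampling with $f_j(\mathbf 0)=0$, a key that is sampled in no instance has estimate $0$. Only sampled keys need to be processed.

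## Related work

The model, the list of desired properties and order-based estimators are due to Cohen and Kaplan [6]. The first part of Lemma 3.2 is a form of their optimality argument. Inductive admissibility proofs of this kind go back at least to Godambe and Joshi [8]. Progressive filling, the bottleneck condition and the uniqueness of the allocation that satisfies it are standard in flow control [2]. Our outcomes play the role of flows, and our data vectors play the role of links. The estimator in Lemma 4.1 is Cohen's L\* estimator [4]. We included a proof because we need its tightness for arbitrary row functions.

For coordinated samples, the guarantees of [7, 4, 5] compare an estimator with the best one for each data vector separately. Theorem 4.2 holds for each function separately, but takes the worst case over the data. Aronow and Lopatto [1] study minimax unbiased estimation for finite populations with bounded outcomes. Jacob and Thiery [11] study nonnegative unbiased estimators of functions of a mean. Neither addresses nonlinear functions of several sampled instances.

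## Conclusion

On a finite domain with a revealing sampling scheme, the properties sought in [6] are always compatible. They determine the estimator, and a greedy algorithm replaces the derivation by hand. For two independent PPS samples and continuous nonnegative queries that vanish at zero, the construction extends to real values and has nearly optimal worst-case tails. With three instances the same requirements can be costly, and the order conjectured for the maximum does not meet them.

Our proof of Pareto optimality selects a smallest estimate on which two estimators differ, so it does not apply over a continuum. We also leave open which functions of three or more real values have unbiased tight estimators.

# APPENDIX

## A. A NEGATIVE COEFFICIENT

We show that $\Gamma$ in (14) can be negative for $n=30$ and any fixed $k\ge1$. Let $\beta(\xi)=\xi/(e^\xi-1)$, whose derivatives at $0$ are the Bernoulli numbers $B_j$. Fix $L>0$, and set $b=\epsilon$ and $M=\epsilon e^L$. We claim that

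$$\lim_{\epsilon\to0}\frac{\Gamma}{\rho_{k+n}(b)}=P(L),\qquad\text{where}\quad P(L)=\frac{d^n}{d\xi^n}\,e^{\xi-L\beta(\xi)}\Big|_{\xi=0}. \tag{15}$$

**An integral form of $G$.** Let $\lambda_j=-(\ln\rho_j)'$. With $a=-\ln(1-t)$, differentiation gives

$$\lambda_j(t)=\frac j{(1-t)(1-(1-t)^j)}=\frac{\beta(-ja)}{(1-t)\,a}.$$

Substituting $\theta_j=\rho_j/\rho_{j-1}$ into (14) and pairing the factors with the same index gives

$$\frac{G(\mathbf x)}{\rho_{k+n}(b)}=\exp\Big(-\int_b^M\lambda_{k+c(t)}(t)\,dt\Big),\qquad c(t)=|\{i:x_i>t\}|.$$

Put $t=\epsilon\sigma$, $\chi_i(\sigma)=\mathbf 1[x_i>\epsilon\sigma]$ and $a_\epsilon(\sigma)=-\ln(1-\epsilon\sigma)/\epsilon$, with $a_0(\sigma)=\sigma$. For $\boldsymbol\eta\in\mathbb R^n$, define

$$\Phi_\epsilon(\boldsymbol\eta)=\exp\bigg(-\int_1^{e^L}\frac{\beta\big(-a_\epsilon(\sigma)\,(k\epsilon+\sum_i\eta_i\chi_i(\sigma))\big)}{(1-\epsilon\sigma)\,a_\epsilon(\sigma)}\,d\sigma\bigg).$$

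Then $G(\mathbf x)/\rho_{k+n}(b)=\Phi_\epsilon(\epsilon,\dots,\epsilon)$. Since $\beta$ is smooth on $\mathbb R$, each $\boldsymbol\eta$-derivative of $\Phi_\epsilon$ converges to that of $\Phi_0$ as $\epsilon\to0$. The convergence is uniform over bounded $\boldsymbol\eta$ and over all indicator functions $\chi_i$.

**The limit.** For $I\subset[n]$, write $\partial_I=\prod_{i\in I}\partial/\partial\eta_i$. The fundamental theorem of calculus in each coordinate gives

$$\Phi_\epsilon(\epsilon,\dots,\epsilon)=\sum_{I\subset[n]}\int_{[0,\epsilon]^I}\partial_I\Phi_\epsilon(\boldsymbol\eta_I,\mathbf 0)\,d\boldsymbol\eta_I .$$

The term of $I$ depends only on the $x_i$ with $i\in I$. It equals $\epsilon^{|I|}(\partial_I\Phi_0(\mathbf 0)+o(1))$, uniformly in $\mathbf x$.

Integrate this term against $\nu_b^{\otimes n}$. The coordinates outside $I$ contribute a factor of $1$. Each coordinate in $I$ absorbs one factor $\epsilon$. Since $\epsilon\nu_b$ has total variation at most $2$, the error remains $o(1)$.

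By the chain rule, $\partial_I\Phi_0(\mathbf 0)$ is a fixed linear combination, over the partitions of $I$, of the products

$$\prod_{\text{blocks }U}\ \int_1^{e^L}\ \prod_{i\in U}\big(\sigma\chi_i(\sigma)\big)\,\frac{d\sigma}\sigma .$$

Each $i\in I$ occurs exactly once in such a product. By (10), integrating $x_i$ against $\epsilon\nu_b$ replaces $\sigma\chi_i(\sigma)$ by

$$\epsilon\sigma\Big(1-\frac1{\epsilon\sigma}\Big)=\epsilon\sigma-1\ \longrightarrow\ -1 .$$

Replacing every $\sigma\chi_i(\sigma)$ by $-1$ turns $\Phi_0(\boldsymbol\eta)$ into $F(\sum_i\eta_i)$, where $F=e^{-L\beta}$. So the integrated term of $I$ tends to $F^{(|I|)}(0)$. By Leibniz's rule, $\sum_j\binom njF^{(j)}(0)=P(L)$. This proves (15).

**The sign.** Take $L=10^{-8}$. Since $e^\xi\beta(\xi)=\beta(\xi)+\xi$, we have

$$P(L)=1-LB_{30}+E^{(30)}(0),\qquad E(\xi)=e^\xi\big(e^{-L\beta(\xi)}-1+L\beta(\xi)\big).$$

Here $B_{30}=8615841276005/14322>6\cdot10^8$.

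The function $\beta$ is analytic for $|\xi|<2\pi$, and $|B_{2j}|/(2j)!\le\frac{\pi^2}3(2\pi)^{-2j}$ for $j\ge1$. On the circle $|\xi|=5$, therefore,

$$|\beta(\xi)|\le1+\frac52+\frac{\pi^2}3\sum_{j\ge1}\Big(\frac5{2\pi}\Big)^{2j}<10 .$$

Since $|e^{-z}-1+z|\le|z|^2$ for $|z|\le1$, we get $|E|\le e^5\cdot10^{-14}$ on this circle. Cauchy's estimate gives

$$|E^{(30)}(0)|\le30!\cdot5^{-30}\cdot e^5\cdot10^{-14}<\tfrac12 .$$

Hence $P(L)<1-6+\frac12<0$. By (15), $\Gamma<0$ for all sufficiently small $\epsilon$. □
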